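# An Adaptive Score Test of Growing Order for High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sums of powered scores are used to test $p$ coefficients of a generalized linear model (GLM) with a high-dimensional nuisance parameter. Their calibration rests on a limit law: the sums of finitely many orders are jointly normal and independent of the maximum score. We prove this law simultaneously for all orders up to $(1-o(1))\log p$, after correcting the centering and fitting the nuisance parameter on held-out data. For even orders, and for $p$ up to $n^2$ apart from logarithms, the only dependence assumption is that the covariance eigenvalues are bounded. Examples show that both thresholds, $\log p$ and $n^2$, are sharp. If linear forms have bounded fourth moments, $p$ may grow exponentially in a power of $n$. Consistent variable selection is not needed. The resulting test attains the Ingster–Donoho–Jin detection boundary, which no fixed set of orders does.

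**Keywords:** Adaptive Test, Asymptotic Independence, Detection Boundary, Nuisance Parameter

## 1. Introduction

The power of a test for a long vector of regression coefficients depends on how many of them are nonzero. Sums of squared scores suit dense signals, and the largest score suits very sparse ones. Pan et al. (2014) and Xu et al. (2016) proposed summing the $\gamma$th powers of the scores for several orders $\gamma$ and using the most significant result. Wu et al. (2020) carried this idea to GLMs with a high-dimensional nuisance parameter. Their Theorem 1 states that, for a fixed set of orders and $p=o(n^2)$, the sums are jointly normal, the maximum has a Gumbel limit, and the two are asymptotically independent.

Later work has mainly followed two lines. The first treats several fixed orders under structural conditions on the coordinates. Examples are mixing-type conditions (He et al., 2021), decaying cumulants (Zhang et al., 2023) and independent components (Zhao et al., 2026); see also Feng et al. (2022) for the sum and the maximum. The second line allows a high-dimensional nuisance parameter but treats only $\gamma=2$ (Chen et al., 2023; Yang et al., 2022).

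Growing orders have been studied for independent coordinates. Schlather (2001), Ben Arous et al. (2005) and Janssen (2010) found the transition from normal to non-normal limits, and Kock and Preinerstorfer (2023) combined a growing number of norms in a sequence model.

This paper determines how far the joint limit law extends in both the order and the dimension.

1. The law holds simultaneously for all orders up to $(1-o(1))\log p$, and it fails at order $\log p$.
2. For even orders it needs no mixing, cumulant or factor structure when $p\le n^2/\mathrm{polylog}(n)$. Without further structure it fails at $p\asymp n^2$.
3. The nuisance fit enters only through a bias vector. Ordinary $\ell_2$ rates control this bias for even orders and the maximum, even if every tested covariate is correlated with the nuisance covariates.
4. The test with growing orders attains the detection boundary of Ingster (1997) and Donoho and Jin (2004). Thresholding tests are known to reach this boundary under mixing (Zhong et al., 2013). To our knowledge, it has not been shown for sums of powered scores.

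Section 2 gives the test and the theory, Section 3 gives examples showing sharpness, and Section 4 discusses limitations. Assumptions and proofs are in the Appendices.

## 2. Methods

### 2.1. Notation and model

We observe independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$ with
$$E(Y\mid X,Z)=\mu(X^\top\beta+Z^\top\vartheta),$$
where $\mu$ is the inverse link. We test $H_0:\beta=0$, with $\vartheta$ a nuisance parameter. Vector norms are written $|\cdot|_2$ and $|\cdot|_\infty$, and $\|\cdot\|_\nu$ is the $L^\nu$ norm of a random variable.

A training sample supplies a null estimate $\hat\vartheta$, a $q\times p$ matrix $\hat\Pi$ with columns $\hat\pi_j$, and scales $\hat s_j>0$. On the remaining $n$ observations we form
$$S_{ij}=\{Y_i-\mu(Z_i^\top\hat\vartheta)\}(X_{ij}-Z_i^\top\hat\pi_j)/\hat s_j,\qquad W_j=n^{-1/2}\sum_{i=1}^nS_{ij}.$$
The choice $\hat\Pi=0$ gives the usual scores. Regressing $X$ on $Z$ gives orthogonalized scores, as in Ning and Liu (2017), Chernozhukov et al. (2018) and Yang et al. (2022).

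Except in Corollary 1, probabilities are conditional on the training sample, so $S_1,\dots,S_n$ are IID. Let $b=\sqrt n\,ES_1$ and $\Sigma=\operatorname{cov}(S_1)$. Write $\sigma_j^2$ for the variances and $\Theta=(\theta_{jk})$ for the correlation matrix. Under $H_0$, the vector $b$ is the bias caused by the nuisance fit.

### 2.2. Related existing methods

Up to scaling, Wu et al. (2020) use $\sum_jW_j^\gamma$ and $\max_jW_j^2$, with $\hat\Pi=0$ and a truncated Lasso fit on the full sample. Their proof requires this fit to recover the support of $\vartheta$. It also requires all but a few $X_j$ to have conditional mean zero given the active nuisance covariates, and the scores to have zero third moments.

The power $W_j^\gamma$ contains terms in which an observation appears more than once. These terms can dominate when $p\gg n$ (Section 3). The U-statistics of He et al. (2021) discard them, but then behave like Hermite polynomials of $W_j$ (Rubin and Vitale, 1980). We combine those U-statistics so as to recover the power $W_j^\gamma$ itself.

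### 2.3. New test statistics

Define
$$D_j(z)=e^{z^2/2}\prod_{i=1}^n\Big(1+\frac{zS_{ij}}{\sqrt n}\Big),\qquad P_{\gamma j}=D_j^{(\gamma)}(0),$$
$$L(\gamma)=\sum_{j=1}^pP_{\gamma j},\qquad L(\infty)=\max_{j\le p}W_j^2 .$$
For example, $P_{1j}=W_j$ and $P_{2j}=W_j^2+1-n^{-1}\sum_iS_{ij}^2$. In general $P_{\gamma j}$ is close to $W_j^\gamma$ (Lemma 4) and is affine in each observation. We use orders up to
$$K=\lfloor\log p-(\log p)^{2/3}\rfloor .$$
Multiplying truncated power series computes all of them in $O(npK)$ operations.

### 2.4. Asymptotic null distribution

Let $G\sim N(0,\Theta)$. Let $\psi(\gamma)$ and $\omega^2(\gamma)$ be the mean and variance of $\sum_jG_j^\gamma$. For a set $\Gamma'$ of finite orders, let $\mathbf R=(R_{st})$ be the correlation matrix of these sums, and put
$$T=\big[\{L(\gamma)-\psi(\gamma)\}/\omega(\gamma)\big]_{\gamma\in\Gamma'},\qquad N\sim N(0,\mathbf R).$$
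Finally, let $a_p=2\log p-\log\log p$ and $\mathcal G(x)=\exp(-\pi^{-1/2}e^{-x/2})$.

**Theorem 1.** *Let $\Gamma'$ be any nonempty subset of $\{1,\dots,K\}$, possibly changing with $n$. Under assumptions A1–A4 of Appendix A, the following hold as $n,p\to\infty$, for every real $x$ and uniformly over rectangles $\mathcal R\subset\mathbb R^{\Gamma'}$.*

*(i) $\Pr(T\in\mathcal R)-\Pr(N\in\mathcal R)\to0$.*

*(ii) $\Pr\{L(\infty)-a_p\le x\}\to\mathcal G(x)$.*

*(iii) $\Pr\{T\in\mathcal R,\ L(\infty)-a_p\le x\}-\Pr(N\in\mathcal R)\,\mathcal G(x)\to0$.*

**Remark 1** *A1 asks for bounded eigenvalues and sub-exponential coordinates. For even orders and accurate scales, A2 holds if $p\le n^2/\mathrm{polylog}(n)$. It also holds if linear forms have bounded fourth moments and $\log p\le n^c$ for a small $c>0$. Odd orders need a moment bound on the single variable $p^{-1/2}\sum_jS_{1j}$. A3 and A4 bound the bias. Third moments need not vanish.*

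**Remark 2** *Suppose $p\le n/\mathrm{polylog}(n)$ and the scales are $\sqrt n$-accurate up to logarithms. Then Theorem 1 also holds for the uncorrected sums $\sum_jW_j^\gamma$; see the end of Appendix C.*

We next verify the assumptions in a GLM. Let $\vartheta^0$ be the true nuisance value, and set
$$\varpi=\mu'(Z^\top\vartheta^0),\qquad \Pi^0=\{E(\varpi ZZ^\top)\}^{-1}E(\varpi ZX^\top),$$
$$e_\vartheta=|\hat\vartheta-\vartheta^0|_2,\qquad e_*=e_\vartheta+\max_j|\hat\pi_j-\pi_j^0|_2 .$$

**Corollary 1.** *Assume $H_0$ and the design condition A5. Suppose that, for some $c>0$,*
$$ne_\vartheta^2e_*^2=o_p(\log p),\qquad ne_\vartheta^2\min(1,pe_*^2)=O_p(p^{1/2-c}).$$
*Then, for any set of even orders up to $K$, the conclusions of Theorem 1 hold in probability over the training sample.*

**Remark 3** *Suppose $\vartheta^0$ has $q_0$ nonzero entries, each $\pi_j^0$ has at most $q_1$, and $\log q\asymp\log p$. The usual Lasso rates are $e_\vartheta^2=O_p(q_0\log p/n)$ and $e_*^2=O_p\{(q_0+q_1)\log p/n\}$. At these rates it suffices that $q_0\le p^{1/2-2c}$ and $q_0(q_0+q_1)\log p=o(n)$. The nonzero coefficients may be arbitrarily small. The conditions remain true if the training fraction tends to zero slowly enough.*

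Appendix B estimates $\omega(\gamma)$ and $\mathbf R$ under the same assumptions, without a banded or sparse $\Sigma$. It then combines the orders in $\Gamma'\cup\{\infty\}$ into one asymptotically uniform $p$-value. We call the resulting level-$\alpha$ procedure the adaptive test.

### 2.5. Asymptotic power analysis

Under an alternative, $b$ also carries the signal. In a linear model with $\hat\Pi=\Pi^0$, for example, $b_j=\sqrt n\,\{E(\tilde X\tilde X^\top)\beta\}_j/\hat s_j$, where $\tilde X=X-\hat\Pi^\top Z$. Let $\Delta=ET$, which is given explicitly in (9).

**Theorem 2.** *Under A1–A3, the conclusions of Theorem 1 hold with $T-\Delta$ in place of $T$.*

The corresponding result of Wu et al. (2020) assumes fixed orders, mixing and a known null mean.

For sparse alternatives, define the Ingster–Donoho–Jin boundary
$$r^*(\eta)=\begin{cases}\eta-1/2,&1/2<\eta<3/4,\\ (1-\sqrt{1-\eta})^2,&3/4\le\eta<1.\end{cases}$$

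**Theorem 3.** *Assume A1, A2 and $p\ge n^c$ for some $c>0$. Fix $\eta\in(1/2,1)$ and $r>0$.*

*(i) Let $\Gamma'$ contain all even orders up to $K$. If $|b_j|\ge\sqrt{2r\log p}$ for at least $p^{1-\eta}$ indices and $r>r^*(\eta)$, the power of the adaptive test tends to 1.*

*(ii) Let $\Gamma'$ be fixed. Suppose $|b_j|=\sqrt{2r\log p}$ for $\lceil p^{1-\eta}\rceil$ indices and $b_j=0$ otherwise. If $r<(1-\sqrt{1-\eta})^2$, the power tends to $\alpha$.*

**Remark 4** *For scores $S_i\sim N(b/\sqrt n,I)$, no test is uniformly consistent when $r<r^*(\eta)$ (Ingster, 1997; Donoho and Jin, 2004). Hence the constant in (i) cannot be lowered under our assumptions. For $\eta<3/4$ there is an interval of $r$ on which growing orders give power one, while every fixed set of orders, together with the maximum, has trivial power.*

## 3. Examples

In the following null models, $S_i=\epsilon_iX_i$ with $\epsilon_i$ independent of $X_i$. In each case $b=0$, $\Sigma=I$ and A1 holds. The *Walsh design* is the classical family of pairwise independent signs $X_{ij}=(-1)^{j\cdot U_i}$. Here $U_i$ is uniform on $\{0,1\}^d$, and $j$ ranges over the $p=2^d-1$ nonzero elements of $\{0,1\}^d$.

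**Proposition 1.** *Let $n,p\to\infty$ and fix $c>0$. In (i)–(iii), let $\epsilon_i$ be a random sign.*

*(i) Let $X_i\sim N(0,I)$ and assume A2. If $\log p\le\gamma\le(\log p)^2$, then $\{L(\gamma)-\psi(\gamma)\}/\omega(\gamma)$ does not converge to $N(0,1)$.*

*(ii) For the Walsh design with $p\ge cn^2$, normality fails for $\gamma=2$.*

*(iii) For the Walsh design with $p\ge cn$, normality fails for $\gamma=1$.*

*(iv) Let $\epsilon_i\sim N(0,1)$, let the $X_{ij}$ be independent signs, and let $p/n\to\infty$. Then $(\sum_jW_j^2-p)/\omega(2)$ is not tight.*

Parts (i) and (ii) show that the ranges of order and dimension are sharp. Part (iii) shows that odd orders need an extra condition, and part (iv) shows why the centering must be corrected.

The last two examples meet the conditions that Wu et al. (2020) place on the scores, and they persist when an intercept is estimated. Their Theorem 1, with the variance formulas of their Appendix B, therefore needs amendment when $p/n\to\infty$.

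## 4. Discussion

Covariance information alone supports the joint limit law for even orders up to about $\log p$ and dimensions up to about $n^2$. This range of orders is wide enough to reach the detection boundary.

Unlike Wu et al. (2020), we fit the nuisance parameter on held-out data, and we have not proved the result for a full-sample fit. For fixed orders under structural conditions, earlier work allows heavier tails (Zhang et al., 2023) or unbounded eigenvalues (Yang et al., 2022). Our logarithmic factors are not optimized, and we have not studied finite-sample behavior.

## Appendix A. Assumptions

Write $\Lambda=\log p$, $\ell=\log(np)$ and $\xi=S_1-ES_1$. Let $\kappa=\sup_{|v|_2=1}E(v^\top\xi)^4$. Let $\kappa_1=E(p^{-1/2}\sum_j\xi_j)^4$ if $\Gamma'$ contains an odd order, and $\kappa_1=0$ otherwise. The constant $B\ge1$ is fixed, and $A_0,A_1$ are sufficiently large constants depending only on $B$.

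**A1.** The eigenvalues of $\Sigma$ lie in $[1/B,B]$, and $E\exp(|\xi_j|/B)\le2$ for all $j$.

**A2.** We have
$$\delta:=\max_j|\sigma_j^2-1|+\Big\{\frac{1+\kappa_1+\min(\kappa,p/n)}{n}\Big\}^{1/2}\le\ell^{-A_0}.$$

**A3.** $|b|_\infty\le\sqrt\Lambda/4$ and $|b|_2^2\le p^{3/5}$.

**A4.** $\sum_jb_j^2e^{b_j^2/2}=o[\{p/\log(2|\Gamma'|)\}^{1/2}]$. If $\Gamma'$ contains an odd order, $|\sum_jb_j|$ obeys the same bound.

**A5** (for Corollary 1 only).

- (a) The second-moment matrix of $(X,Z)$ has eigenvalues in $[1/B,B]$. The error $\epsilon=Y-\mu(Z^\top\vartheta^0)$, each $X_j$, and each $v^\top Z$ with $|v|_2=1$ have sub-Gaussian norm at most $B$.
- (b) $E(\epsilon^2\mid X,Z)$ and $\varpi$ lie in $[1/B,B]$, and $|\mu'|,|\mu''|\le B$.
- (c) $\ell^{A_1}\le n$. In addition, either $p\ell^{A_1}\le n^2$, or each $v^\top X$ with $|v|_2=1$ has sub-Gaussian norm at most $B$.
- (d) $\|\hat\Pi\|_{\rm op}\le B^4$. The $\hat s_j^2$ are sample variances of the unscaled scores, computed from at least $n/\ell$ training observations not used for $\hat\vartheta$ and $\hat\Pi$.

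**Remark S1** *By A5(a,b), $\|\Pi^0\|_{\rm op}\le B^4$. Any estimate can therefore be projected onto this ball in the norm $\max_j|\pi_j|_2$, at most doubling its error.*

*Suppose instead that $H_0$ holds, $\hat\Pi=0$, and $E(X_j\mid Z)=0$ for all but $p^{0.4}$ indices. This is close to the setting of Wu et al. (2020). Then $b$ vanishes off the exceptional indices, and A3–A4 reduce to the bound on $|b|_\infty$.*

Below, $c$ and $C$ are positive constants that may depend on $B$ but not on $A_0$. All bounds are for large $n$ and $p$. Note that $n^{-1/2}\le\delta$.

## Appendix B. Calculating p-values

Let $m_k$ be the $k$th standard normal moment and $H_k$ the $k$th Hermite polynomial. Put $a_{\gamma k}=\gamma!\,m_{\gamma-k}/(\gamma-k)!$ for $k\le\gamma$, and $a_{\gamma k}=0$ otherwise. Then $x^\gamma=\sum_ka_{\gamma k}H_k(x)/k!$. It follows that $\psi(\gamma)=pm_\gamma$ and
$$\omega(s)\omega(t)R_{st}=p\sum_{k\ge1}\frac{a_{sk}a_{tk}}{k!}\tau_k,\qquad \tau_k=\frac1p\sum_{j,j'}\theta_{jj'}^k. \tag{1}$$
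By Schur's theorem, the eigenvalues of each entrywise power of $\Theta$ lie between the extreme eigenvalues of $\Theta$. Thus $c\le\tau_k\le C$. Since $\frac23m_{2\gamma}\le\operatorname{var}(G_1^\gamma)\le m_{2\gamma}$, Stirling's formula gives, uniformly in $\gamma$,
$$\omega^2(\gamma)\asymp p\,m_{2\gamma}\asymp p(2\gamma/e)^\gamma. \tag{2}$$

Let $\tilde S_i=(S_{2i}-S_{2i-1})/\sqrt2$ for $i\le n_1=\lfloor n/2\rfloor$, and let $(\hat\sigma_{jj'})=n_1^{-1}\sum_i\tilde S_i\tilde S_i^\top$. Following ideas of Chen and Qin (2010) and Bickel and Levina (2008), set
$$\hat\tau_1=\frac1p\sum_{j,j'}\hat\sigma_{jj'},\qquad \hat\tau_2=\frac{\sum_{i\ne i'}(\tilde S_i^\top\tilde S_{i'})^2}{pn_1(n_1-1)},$$
$$\hat\tau_k=\frac1p\sum_{j,j'}\hat\sigma_{jj'}^k\,I(|\hat\sigma_{jj'}|>n^{-1/4})\qquad(k\ge3).$$
Insert $\max(\hat\tau_k,1/n)$ in (1) to obtain $\hat\omega$ and $\hat{\mathbf R}$. Let $p_F$ be the probability that $|\hat N|_\infty$, with $\hat N\sim N(0,\hat{\mathbf R})$, exceeds the observed value of $\max_{\gamma\in\Gamma'}|L(\gamma)-\psi(\gamma)|/\hat\omega(\gamma)$. Let $p_\infty=1-\mathcal G\{L(\infty)-a_p\}$. The adaptive test rejects when
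$$p_{\rm ad}=1-\{1-\min(p_F,p_\infty)\}^2\le\alpha.$$

**Proposition 2.** *Under A1–A2 and for any $b$, $\max_k|\hat\tau_k/\tau_k-1|=O_p(\ell^C\delta^{1/2})$, where $k$ ranges over the indices with a nonzero coefficient in (1). Under A1–A4, $p_{\rm ad}$ is asymptotically uniform.*

**Proof.** The means of $\hat\tau_1$ and $\hat\tau_2$ are within $C\delta$ of $\tau_1$ and $\tau_2$, because $\|\Sigma-\Theta\|_{\rm op}\le C\delta$. The index $k=1$ occurs only with odd orders, and then $\operatorname{var}\hat\tau_1\le C\kappa_1/n$.

For $k=2$, we have $E(\tilde S_1^\top\Sigma\tilde S_1)^2\le Cp^2$ and $E(\tilde S_1^\top\tilde S_2)^4\le C\kappa p^2$. Truncating the coordinates at $\ell^2$ also gives
$$E(\tilde S_1^\top\tilde S_2)^4\le\ell^8p^2\operatorname{tr}\Sigma^2+o(1).$$
The variance formula for U-statistics now yields $\operatorname{var}\hat\tau_2\le C/n+\ell^C\min(\kappa,p)/n^2\le\ell^C\delta^2$.

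For $k\ge3$, the same truncation and Hoeffding's inequality give $\max|\hat\sigma_{jj'}-\Sigma_{jj'}|\le\ell^Cn^{-1/2}$ with probability tending to one. A retained entry then equals $\theta_{jj'}\{1+O(\ell^C\delta^{1/2})\}$, and a discarded entry has $|\theta_{jj'}|\le3n^{-1/4}$. In either case its error in the $k$th power is at most $\ell^C\delta^{1/2}\theta_{jj'}^2$. Since $\sum\theta_{jj'}^2\le Cp$, the first claim follows.

For the second claim, write $N_\gamma=\omega(\gamma)^{-1}\sum_{k\ge1}a_{\gamma k}(p\tau_k/k!)^{1/2}\zeta_k$ with IID standard normal $\zeta_k$. Build $\hat N$ from the same $\zeta_k$. Then $|\hat N-N|_\infty=o_p(\Lambda^{-2})$. By Theorem 1, $|T|_\infty=O_p(\Lambda)$, so using $\hat\omega$ changes the observed statistic by $o_p(\Lambda^{-2})$. The density of $|N|_\infty$ is at most $|\Gamma'|\le\Lambda$. Theorem 1(iii) therefore shows that $(p_F,p_\infty)$ converges to a pair of independent uniform variables. ■

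## Appendix C. Proofs of Theorems 1 and 2

We first replace the observations by Gaussian ones, as in invariance principles for polynomials (Mossel et al., 2010; Huang et al., 2024). The main new step is Lemma 3, which verifies the Lindeberg condition from covariance information. For Gaussian data we use the second-order Poincaré method of Chatterjee (2009). The maximum is smoothed in the manner of Chernozhukov et al. (2017).

We use the following published results.

- **F1** (Hitczenko, 1990). For martingale differences $d_i$ and $\nu\ge2$,
$$\Big\|\sum d_i\Big\|_\nu\le C\nu\Big[\Big\|\Big\{\sum E(d_i^2\mid\mathcal F_{i-1})\Big\}^{1/2}\Big\|_\nu+\big\|\max|d_i|\big\|_\nu\Big].$$
- **F2** (Cai et al., 2014, Lemma 6). If $\max_{j\ne k}|\theta_{jk}|\le1-c$ and $\max_j\sum_k\theta_{jk}^2\le C$, then $\Pr(|G|_\infty^2-a_p\le x)\to\mathcal G(x)$. Both conditions follow from A1.
- **F3** (Boucheron et al., 2013). Let $G'$ be Gaussian with covariance at most $CI$. The Poincaré inequality states that $\operatorname{var}\varphi(G')\le CE|\nabla\varphi(G')|_2^2$. If $\varphi$ is $a$-Lipschitz, then $\|\varphi(G')-E\varphi(G')\|_\nu\le C'a\sqrt\nu$.
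- **F4** (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1). For a centered Gaussian vector in $\mathbb R^d$ with unit variances, moving each face of a rectangle by at most $a$ changes its probability by at most $Ca\sqrt{\log 2d}$.

### Preliminaries

The symbol $\varepsilon$ denotes any bound of the form $\ell^C\delta^c+\Lambda^Ce^{-c\Lambda^{1/3}}$. Such bounds are stable under sums, square roots and multiplication by powers of $\Lambda$. Only finitely many occur, so all tend to zero when $A_0$ is large. All bounds are uniform in $\gamma\in\Gamma'$. Put $\nu=\ell+3$.

A *hybrid array* has $n$ independent rows $b/\sqrt n+\xi_i$. Each $\xi_i$ is a copy of $\xi$ or is $N(0,\Sigma)$, except that at most one may be zero. We define $W$ and $T$ from such an array as before. Taylor expansion and A1–A2 give
$$Ee^{s(W_j-b_j)}\le2e^{s^2/2}\qquad(|s|\le\ell). \tag{3}$$
Since $E\exp(|\xi_i|_\infty/C)\le2p$, we also have $\||\xi_i|_\infty\|_{4\nu}\le C\ell$ and $\|\exp(\ell|\xi_i|_\infty/\sqrt n)\|_{2\nu}\le C$.

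Let $w_j=e^{\sqrt{2\Lambda}|b_j|}$. Under A3, $w_j\le p^{0.36}$, and always $w_j\le C+\Lambda b_j^2w_j$. Hence
$$\sum_jb_j^2w_j\le p^{0.96},\qquad \sum_jw_j\le Cp. \tag{4}$$

Fix $\gamma\le K$. Put $\rho=\sqrt{\gamma/2}$, $c_\gamma=\sqrt p/\omega(\gamma)$ and $f(x)=c_\gamma x^\gamma$. By (2), Stirling's formula and the inequality $|x|^m/m!\le\rho^{-m}e^{\rho|x|}$, for $0\le k\le3$,
$$c_\gamma\gamma!\,\rho^{k-\gamma}\le\Lambda^Ce^{-\rho^2},\qquad |f^{(k)}(x)|\le\Lambda^Ce^{\rho|x|-\rho^2}\le\Lambda^Ce^{x^2/4}. \tag{5}$$

Let $t_0$ be the midpoint of $\sqrt{2K}$ and $\sqrt{2\Lambda}$. Its distance from each is at least $\Lambda^{1/6}/3$. Take a smooth cutoff $0\le\chi\le1$, with two bounded derivatives, that equals 1 on $[-t_0,t_0]$ and vanishes outside $[-t_0-1,t_0+1]$. Put $g=g_\gamma=f'\chi$. Then
$$|g(x)|+|g'(x)|+|g''(x)|\le\Lambda^Ce^{x^2/4}I(|x|\le t_0+1)\le\varepsilon\sqrt p. \tag{6}$$
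For $|x|>t_0$ we have $e^{2\rho|x|}\le e^{t_0|x|-(t_0-2\rho)t_0}$. Together with (3) and (5), this gives
$$Ef'(W_j)^2\le\Lambda^Ce^{2\rho|b_j|},\qquad E\{f'(W_j)-g(W_j)\}^2\le\Lambda^Ce^{-(t_0-2\rho)^2/2}w_j\le\varepsilon w_j. \tag{7}$$
The same bounds hold for $G_j$, with $b_j=0$.

Fix a row $i$, and let $D_{j,-i}$ be $D_j$ without its $i$th factor. The statistic $T_\gamma$ is affine in $\xi_i$ with gradient $V/\sqrt{np}$, where
$$V_j=c_\gamma\gamma\,D_{j,-i}^{(\gamma-1)}(0).$$
Let $\bar a=c_\gamma a_{\gamma1}$. It vanishes for even $\gamma$, and it is bounded because of (1).

**Lemma 1.** *Assume A1–A2. In any hybrid array, if $|b_j|\le2\sqrt\Lambda$, then*
$$E\{V_j-f'(W_j)\}^2\le\ell^C\delta\,e^{2\rho|b_j|},\qquad (EV_j-\bar a)^2\le\Lambda^Cb_j^2w_j .$$

**Proof.** Let $|z|=\rho$ and $u=\operatorname{Re}z$. For a nondegenerate row $l$, put $x=b_j/n+\xi_{lj}/\sqrt n$. Then $Ex=b_j/n$, $Ex^2=\{1+O(\ell\delta)\}/n$ and $E|x|^3e^{2\rho|x|}\le Cn^{-3/2}$. The three quantities
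$$E|1+zx|^2,\qquad E(1+zx)e^{\bar zx},\qquad E|e^{zx}|^2$$
therefore equal $1+(2ub_j+d)/n+O(\ell^C\delta/n)$, with $d=|z|^2$, $d=|z|^2+\bar z^2/2$ and $d=2u^2$, respectively. Row $i$ and a degenerate row contribute factors $1+O(\ell^C/n)$.

Multiply over the rows and use $|z|^2+\operatorname{Re}z^2=2u^2$. Each of $E|D_{j,-i}(z)|^2$, $E\{D_{j,-i}(z)e^{\bar zW_j}\}$ and $E|e^{zW_j}|^2$ equals $e^{2ub_j+2u^2}\{1+O(\ell^C\delta)\}$. Hence
$$E|D_{j,-i}(z)-e^{zW_j}|^2\le\ell^C\delta\,e^{2\rho|b_j|+2\rho^2}.$$
Cauchy's formula on $|z|=\rho$, Minkowski's inequality and (5) give the first claim.

Next, $ED_{j,-i}(z)=e^{z^2/2}(1+zb_j/n)^{n-1}$. This differs from $e^{z^2/2}$ by at most $\rho|b_j|e^{\rho|b_j|+\rho^2/2}$. Cauchy's formula and (5) give the second claim. ■

**Lemma 2.** *Assume A1 and $\ell^{A_0}\le\sqrt n$. Consider a hybrid array, with sums taken over any fixed set of columns.*

*(i) Let $h>0$ be bounded with $|h'|\le\ell h$, and let $|g_j'|+|g_j''|\le h$. Put $\mathcal H_k(W)=\{\sum_jh(W_j)^k\}^{1/k}$. Then*
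$$\Big\|\sum_j\{g_j(W_j)-Eg_j(W_j)\}\Big\|_\nu\le\ell^C\big\{\|\mathcal H_2(W)\|_\nu+n^{-1/2}\|\mathcal H_1(W)\|_\nu\big\}.$$

*(ii) Let $0<\phi\le1$, $|\phi'|\le\ell\phi$ and $|\phi''|\le\ell^2\phi$. Then $M=\sum_j\phi(W_j)$ satisfies $\|M-EM\|_\nu\le EM/\ell+\ell^C$.*

**Proof.** (i) Let $W^{-i}=W-\xi_i/\sqrt n$. Taylor's theorem gives
$$\sum_jg_j(W_j)=\sum_jg_j(W_j^{-i})+n^{-1/2}\sum_j\xi_{ij}g_j'(W_j^{-i})+\mathrm{Rem}_i,$$
$$|\mathrm{Rem}_i|\le n^{-1}|\xi_i|_\infty^2e^{\ell|\xi_i|_\infty/\sqrt n}\,\mathcal H_1(W^{-i}).$$
Expose the rows in order. The $i$th Doob martingale difference is $n^{-1/2}\xi_i^\top v_i+d_i'$, where
$$v_{ij}=E\{g_j'(W_j^{-i})\mid\mathcal F_{i-1}\},\qquad \|d_i'\|_\nu\le\ell^Cn^{-1}\|\mathcal H_1(W^{-i})\|_\nu .$$
The first part has conditional variance at most $B|v_i|_2^2/n$ and absolute value at most $n^{-1/2}|\xi_i|_\infty\sum_j|v_{ij}|$.

Apply F1 to each part, using the inequalities of Jensen and Minkowski and $n^{1/\nu}\le e$. This gives the stated bound with $\max_i\|\mathcal H_k(W^{-i})\|_\nu$ in place of $\|\mathcal H_k(W)\|_\nu$. The event $|\xi_i|_\infty\le\sqrt n/\ell$ is independent of $W^{-i}$ and has probability at least $1/2$. On it, $\mathcal H_k(W^{-i})\le e\mathcal H_k(W)$. Thus $\|\mathcal H_k(W^{-i})\|_\nu\le2e\|\mathcal H_k(W)\|_\nu$.

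(ii) Apply (i) with $h=2\ell^2\phi$ and use $\phi^2\le\phi$. This gives
$$\|M-EM\|_\nu\le\ell^C\big(\|M\|_\nu^{1/2}+n^{-1/2}\|M\|_\nu\big)\le\ell^{C'}+\|M\|_\nu/(2\ell).$$
Insert $\|M\|_\nu\le EM+\|M-EM\|_\nu$ and rearrange. ■

**Lemma 3.** *Assume A1–A3. Take a hybrid array with $\xi_i=0$. Let $\xi^\circ$ be independent of it and distributed as $\xi$ or as $N(0,\Sigma)$. Then $y=V^\top\xi^\circ/\sqrt{np}$ satisfies $nE\min(y^2,|y|^3)\le\varepsilon$.*

**Proof.** Write $V=\bar a\mathbf 1+U+U^\dagger$, where $U_j=g(W_j)-Eg(W_j)$. The function $\min(x^2,|x|^3)$ is subadditive up to a constant, so we treat the three terms separately.

We have $U^\dagger=\{V-g(W)\}-E\{V-g(W)\}+(EV-\bar a\mathbf 1)$. Lemma 1, (4) and (7) give $E|U^\dagger|_2^2\le p\varepsilon$. This term contributes at most $BE|U^\dagger|_2^2/p\le\varepsilon$. By the Cauchy–Schwarz inequality, the term $\bar a\mathbf 1$ contributes at most $C\{(1+\kappa_1)/n\}^{1/2}\le C\delta$.

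It remains to bound $Q=U^\top\xi^\circ$. Let $\phi(x)=(1+pe^{-x^2/2})^{-1}$. Then $\phi'=x\phi(1-\phi)$ and $x^2(1-\phi)\le2\Lambda$, so Lemma 2(ii) applies. By (3), $\Pr(|W_j|>x)\le4w_je^{-x^2/2}$ for $0\le x\le\sqrt{2\Lambda}$. Hence
$$pE\phi(W_j)\le E\min(p,e^{W_j^2/2})\le1+4\Lambda w_j .$$
By (4), $EM\le C\Lambda$, and so $\|M\|_\nu\le\ell^C$.

By (6), the function $h=\Lambda^C(p\phi)^{1/2}$ dominates $|g|+|g'|+|g''|$. For this $h$, we have $\|\mathcal H_2(W)\|_\nu\le\ell^C\sqrt p$ and $\mathcal H_1\le\sqrt p\,\mathcal H_2$. In particular $\||U|_2\|_3\le\ell^C\sqrt p$. Conditioning on $U$ gives
$$EQ^2\le\ell^Cp,\qquad E|Q|^3\le\ell^Cp^{3/2}(1+\kappa)^{1/2}.$$

Now condition on $\xi^\circ$ instead, and apply Lemma 2(i) with $g_j=\xi_j^\circ g/|\xi^\circ|_\infty$. This gives $\|Q\|_\nu\le Q_0:=\ell^C(\sqrt p+p/\sqrt n)$. Splitting at $|Q|=eQ_0$ and using $e^{3-\nu}=1/(np)$, we obtain
$$E|Q|^3\le eQ_0EQ^2+e^{3-\nu}Q_0^3\le\ell^Cp^{3/2}(1+p/n)^{1/2}.$$
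The smaller of the two third-moment bounds yields $nE|Q|^3/(np)^{3/2}\le\ell^C\delta$. ■

### Proof of Theorem 2

Fix $x$ and let $u_0=\sqrt{a_p+x}$. For $|u-u_0|\le1/\Lambda$ and $v\in\mathbb R^p$, define
$$\Phi(v)=\exp\Big(-\sum_jn_j\Big),\qquad n_j=2e^{-\Lambda^3u}\cosh(\Lambda^3v_j).$$
Uniformly in $v$, $\Phi=1-o(1)$ when $|v|_\infty\le u-1/\Lambda$, and $\Phi=o(1)$ when $|v|_\infty\ge u+1/\Lambda$. The $k$th derivative of $n_j$ is at most $\Lambda^{3k}n_j$ in absolute value. Hence the absolute values of all partial derivatives of $\Phi$ of order at most three sum to at most $\Lambda^C$. Moreover,
$$|\partial_j\Phi(v)|\le\Lambda^3\min(1,n_j)\le\Lambda^3\{I(|v_j|>u-1/\Lambda)+2e^{-\Lambda^2}\}. \tag{8}$$

Let $\Psi:\mathbb R^{\Gamma'}\to[0,1]$ be a product of smooth approximations to indicators of intervals, with transition width $\Lambda^{-2}$. Its derivatives obey the same summed bound $\Lambda^C$. Put $T^\circ=T-\Delta$. By multilinearity, $T^\circ$ has mean zero in every hybrid array.

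**Step 1: Gaussian replacement.** Replace the rows by Gaussian rows one at a time. At row $i$, expand $\Psi(T^\circ)\Phi(W)$ to second order around $\xi_i=0$. Both $T^\circ$ and $W$ are affine in $\xi_i$, so the polynomial terms have equal expectations for the two laws. The remainder is at most
$$\Lambda^C\Big\{\sum_{\gamma\in\Gamma'}\min(y_\gamma^2,|y_\gamma|^3)+n^{-3/2}|\xi_i|_\infty^3\Big\},$$
with $y_\gamma$ as in Lemma 3. Summing over $i$ shows that $E\Psi(T^\circ)\Phi(W)$ changes by at most $\varepsilon$.

From now on all rows are Gaussian, and $W_j=b_j+\sigma_jG_j$.

**Step 2: Removing bias and tails.** Let $\bar g_\gamma$ be the antiderivative of $g_\gamma$ with standard normal mean zero. Put $F_\gamma=p^{-1/2}\sum_j\bar g_\gamma(G_j)$. The mean value theorem and (5) give
$$E\{f'(W_j)-f'(G_j)\}^2\le\Lambda^C(b_j^2+\delta^2)w_j.$$
Apply the Poincaré inequality to the whole array. With Lemma 1, (4) and (7), it gives
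$$E(T_\gamma^\circ-F_\gamma)^2\le\frac Bp\sum_jE\{V_j-g(G_j)/\sigma_j\}^2\le\varepsilon .$$
The same inequality and (7) show that $F_\gamma$ is within $\varepsilon$ of $\{\sum_jG_j^\gamma-\psi(\gamma)\}/\omega(\gamma)$ in $L^2$. Thus $|\operatorname{cov}(F_s,F_t)-R_{st}|\le\varepsilon$.

The set $J=\{j:|b_j|>1/\Lambda\}$ has at most $\Lambda^2p^{3/5}$ elements. The following hold with probability tending to one.

- For $j\in J$, $|G_j|\le1.1\sqrt\Lambda$ by a union bound, and hence $|W_j|\le1.4\sqrt\Lambda<u-3/\Lambda$.
- For $j\notin J$, $|W_j-G_j|\le2/\Lambda$.
- By F2, $\big||G|_\infty-u\big|>3/\Lambda$.

On this event $\Phi(W)-\Phi(G)=o(1)$. Therefore $E\Psi(T^\circ)\Phi(W)=E\Psi(F)\Phi(G)+o(1)$.

**Step 3: Normality and independence.** With $\zeta\sim N(0,1)$, define
$$k_s(x)=\int_0^1Eg_s\big(\lambda x+\sqrt{1-\lambda^2}\,\zeta\big)\,d\lambda .$$
The Hermite expansion shows that $xk_s(x)-k_s'(x)=\bar g_s(x)$. By (6), (7) and Jensen's inequality, $\sup|k_s'|\le\varepsilon\sqrt p$ and $Ek_s(\zeta)^2\le\Lambda^C$.

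Put $\mathbf y_s=p^{-1/2}\Theta k_s(G)$, with $k_s$ applied coordinatewise. Gaussian integration by parts gives $E\{F_s\varphi(G)\}=E\{\mathbf y_s^\top\nabla\varphi(G)\}$ for smooth Lipschitz $\varphi$. In particular,
$$\Xi_{st}=\mathbf y_s^\top\nabla F_t=p^{-1}k_s(G)^\top\Theta g_t(G)$$
has mean $\operatorname{cov}(F_s,F_t)$. By the Poincaré inequality,
$$\operatorname{var}\Xi_{st}\le Cp^{-2}\big\{\sup|k_s'|^2\,E|g_t(G)|_2^2+\sup|g_t'|^2\,E|k_s(G)|_2^2\big\}\le\varepsilon .$$
Hence $E|\Xi_{st}-R_{st}|\le\varepsilon$.

Each coordinate of $\mathbf y_s$ is an $\varepsilon$-Lipschitz function of $G$, and $|E\mathbf y_s|_2\le\Lambda^C$. By F3,
$$\sum_j\|\mathbf y_{sj}\|_\Lambda\le\Lambda^C\sqrt p+Cp\sqrt\Lambda\,\varepsilon .$$
By (8) and the Gaussian tail bound, $\|\partial_j\Phi(G)\|_{\Lambda/(\Lambda-1)}\le\Lambda^C/p$. Hölder's inequality now gives $E|\mathbf y_s^\top\nabla\Phi(G)|\le\varepsilon$.

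Take $N$ independent of $G$, and let $I(\lambda)=E\{\Psi(\sqrt\lambda F+\sqrt{1-\lambda}N)\Phi(G)\}$. Integrating by parts in $G$ and in $N$ gives
$$I'(\lambda)=\frac12\sum_{s,t}E\{\partial_{st}\Psi\cdot\Phi\cdot(\Xi_{st}-R_{st})\}+\frac1{2\sqrt\lambda}\sum_sE\{\partial_s\Psi\cdot\mathbf y_s^\top\nabla\Phi\}.$$
Thus $|I(1)-I(0)|\le\varepsilon$.

**Step 4: Removing the smoothing.** By F2, $E\Phi(G)\to\mathcal G(x)$. For the original data we have therefore shown, uniformly in $\Psi$, that
$$E\Psi(T^\circ)\Phi(W)=E\Psi(N)\,\mathcal G(x)+o(1).$$
For a rectangle $\mathcal R$, choose $\Psi^-\le I_{\mathcal R}\le\Psi^+$ with $E(\Psi^+-\Psi^-)(N)\le C|\Gamma'|\Lambda^{-2}\to0$. Use $\Psi^\pm$ with $u=u_0\pm1/\Lambda$. This proves (iii), and $\mathcal R=\mathbb R^{\Gamma'}$ gives (ii). The same argument with $\Phi\equiv1$ gives (i). ■

### Proof of Theorem 1

Since $ED_j(z)=e^{z^2/2}(1+zb_j/n)^n$,
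$$\Delta_\gamma=\frac1{\omega(\gamma)}\sum_{k\ge1}a_{\gamma k}\binom nkn^{-k}\sum_jb_j^k. \tag{9}$$
Use $\binom nkn^{-k}\le1/k!$, and apply the Cauchy–Schwarz inequality and (1) to the terms with $k\ge2$. This gives
$$|\Delta_\gamma|\le p^{-1/2}\Big\{|\bar a|\Big|\sum_jb_j\Big|+C\sum_jb_j^2e^{b_j^2/2}\Big\}.$$
By A4, $|\Delta|_\infty\sqrt{\log(2|\Gamma'|)}\to0$. Theorem 2 and F4 complete the proof. ■

### Comparison with the uncorrected sums

**Lemma 4.** *Assume A1–A2 and $|b|_\infty\le2\sqrt\Lambda$. Put $\delta_0=\max_j|\sigma_j^2-1|+n^{-1/2}$. With probability tending to one, for all $j$ and all $\gamma\le\ell^2$,*
$$|P_{\gamma j}-W_j^\gamma|\le\ell^C\delta_0\max(1,|W_j|)^\gamma. \tag{10}$$

**Proof.** By truncation and Hoeffding's inequality, with probability tending to one,
$$\max_{i,j}|S_{ij}|\le\ell^2,\qquad \max_j\Big|n^{-1}\sum_iS_{ij}^2-1\Big|\le\ell^C\delta_0.$$
Expanding the logarithm then gives $D_j(z)=e^{zW_j}\{1+O(\ell^C\delta_0)\}$ for $|z|\le\ell^2$. Apply Cauchy's formula on the circle of radius $\gamma/\max(1,|W_j|)$, and use $\gamma!(e/\gamma)^\gamma\le e\sqrt\gamma$. ■

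Under A3, (3)–(5) and (10) give
$$\max_{\gamma\in\Gamma'}\Big|L(\gamma)-\sum_jW_j^\gamma\Big|\Big/\omega(\gamma)=O_p(\ell^C\delta_0\sqrt p).$$
This is $o_p(\Lambda^{-2})$ when $\delta_0\sqrt p\le\ell^{-A_0}$, which proves Remark 2.

## Appendix D. Details of asymptotic power analysis

Here $p\ge n^c$, so $\ell\asymp\Lambda$. We use Cramér's moderate deviation theorem (Saulis and Statulevičius, 1991). Under A1, each tail of $(W_j-b_j)/\sigma_j$ is $1+o(1)$ times the normal tail, uniformly in $j$ and at levels $o(n^{1/6})$.

**Lemma 5.** *Fix $v>a>0$. Suppose $|b_j|\ge a\sqrt\Lambda$ for $j\in J$, and $M_0=|J|p^{-(v-a)^2/2}$ exceeds a fixed positive power of $p$. Then, with probability tending to one, at least $M_0p^{-o(1)}$ indices in $J$ satisfy $|W_j|\ge v\sqrt\Lambda$.*

**Proof.** Let $y=(v-a)\sqrt\Lambda$ and $\phi(x)=\{1+e^{-\ell(x-y-2)}\}^{-1}$. Put $M=\sum_{j\in J}\phi\{\operatorname{sgn}(b_j)(W_j-b_j)\}$. Cramér's theorem gives $EM\ge M_0p^{-o(1)}$. Lemma 2(ii), applied to the centered and sign-changed columns, gives $M/EM\to1$ in probability. Terms whose argument is at most $y$ contribute at most $pe^{-2\ell}\le1$ in total. Every other term is at most one and has $|W_j|\ge v\sqrt\Lambda$. ■

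**Proof of Theorem 3(i).** If $|b|_\infty>2\sqrt\Lambda$, then $L(\infty)\ge3\Lambda$ with probability tending to one, and the test rejects. So assume $|b|_\infty\le2\sqrt\Lambda$. The hypothesis is preserved when $r$ is decreased toward $r^*(\eta)$.

If $\eta\ge3/4$, take $r<1$ and choose $v>\sqrt2$ with $(v-\sqrt{2r})^2/2<1-\eta$. Lemma 5 gives $L(\infty)\ge v^2\Lambda$, so $p_\infty\to0$.

If $\eta<3/4$, take $r<1/4$ and put $d=r-\eta+1/2>0$. Let $\gamma$ be the largest even integer not exceeding $4r\Lambda$, so that $\gamma\in\Gamma'$. Let $J_0=\{j:|b_j|<d\sqrt\Lambda/2\}$, and let $J_1$ be its complement. The set $J_1$ contains the signal indices.

Since $\gamma$ is even, the expansion in (9) gives $EP_{\gamma j}\ge m_\gamma$. The Efron–Stein inequality, Lemma 1 and (7) give
$$\operatorname{var}\Big\{\sum_{J_0}P_{\gamma j}/\omega(\gamma)\Big\}\le\frac Bp\sum_{J_0}EV_j^2\le\Lambda^Cp^{d/\sqrt2}.$$
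Hence $\sum_{J_0}(P_{\gamma j}-m_\gamma)\ge-p^{d/2}\omega(\gamma)$. This and the following bounds hold with probability tending to one.

Put $\mathcal S=\sum_{J_1}W_j^\gamma$. By Lemma 4,
$$\sum_{J_1}(P_{\gamma j}-m_\gamma)\ge\mathcal S/2-2|J_1|m_\gamma .$$
Lemma 5 with $a=\sqrt{2r}$ and $v=2a$, together with (2), gives
$$\mathcal S\ge p^{1-\eta-r-o(1)}(2\gamma)^{\gamma/2}\ge p^{d-o(1)}\omega(\gamma).$$

If $|J_1|\le\sqrt p$, then $|J_1|m_\gamma\le C\omega(\gamma)=o(\mathcal S)$. Otherwise, apply Lemma 5 to $J_1$ with $a=d/2$ and $v=2\sqrt r$. This is allowed because $(v-a)^2/2<2r<1/2$, and it gives
$$\mathcal S\ge|J_1|\,p^{-(v-a)^2/2-o(1)}\gamma^{\gamma/2}.$$
Since $m_\gamma\le Cp^{-2r}\gamma^{\gamma/2}$, again $|J_1|m_\gamma=o(\mathcal S)$.

Therefore $T_\gamma\ge p^{d-o(1)}$. Proposition 2 and a union bound give $p_F\to0$. ■

**Proof of Theorem 3(ii).** Compare the data with the centered scores $S_i-b/\sqrt n$. These satisfy A1–A4 and give the same $\hat\tau_k$. By Lemma 4 and (3), for fixed $\gamma$ the two values of $L(\gamma)$ differ by $O_p(p^{1-\eta}\Lambda^{\gamma/2})=o_p(\sqrt p)$.

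By (3), in both data sets the largest $|W_j|$ over the signal indices is at most $\{\sqrt r+\sqrt{1-\eta}+o_p(1)\}\sqrt{2\Lambda}$. Since $\sqrt r+\sqrt{1-\eta}<1$, the two values of $L(\infty)$ agree with probability tending to one. The two $p$-values thus differ by $o_p(1)$, and Proposition 2 applies. ■

## Appendix E. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Let $\tilde X=X-\hat\Pi^\top Z$ and $d=\mu(Z^\top\vartheta^0)-\mu(Z^\top\hat\vartheta)$. The unscaled score is $U=(\epsilon+d)\tilde X$. By A5, $E\tilde X\tilde X^\top$ has eigenvalues in $[1/B,C]$, each $\tilde X_j$ is sub-Gaussian, and $d$ has sub-Gaussian norm at most $Ce_\vartheta$. The first rate condition gives $e_\vartheta^2=o_p(1/\Lambda)$. Thus the $U_j$ are uniformly sub-exponential.

For $|v|_2=1$, conditioning on $(X,Z)$ gives $\operatorname{var}(v^\top U)\ge B^{-2}$. In the other direction,
$$E(v^\top U)^2\le C+E\{d^2|\tilde X|_2^2I(|d|>1)\}\le C+Cpe^{-c/e_\vartheta^2}=C+o_p(1).$$
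Truncation and Hoeffding's inequality give $\max_j|\sigma_j^2-1|=O_p(\ell^Cn^{-1/2})$. In the second case of A5(c), every $v^\top U$ is sub-exponential, so $\kappa\le C$. Hence A1, with a larger constant, and A2 hold with probability tending to one.

Since $EU=E(d\tilde X)$, the Cauchy–Schwarz inequality gives $|b|_2\le C\sqrt n\,e_\vartheta$. Moreover,
$$d=\varpi Z^\top(\vartheta^0-\hat\vartheta)+O[\{Z^\top(\vartheta^0-\hat\vartheta)\}^2],\qquad E(\varpi Z\tilde X_j)=E(\varpi ZZ^\top)(\pi_j^0-\hat\pi_j).$$
Thus $|b|_\infty\le C\sqrt n\,e_\vartheta e_*=o_p(\sqrt\Lambda)$. Combining the two bounds on $b$ gives $|b|_2^2=O_p(p^{1/2-c})$, and so $\sum_jb_j^2e^{b_j^2/2}\le p^{1/2-c+o_p(1)}$. This gives A3 and A4.

Theorem 1 holds along every sequence of laws satisfying A1–A4, so it applies conditionally on the training sample. ■

**Proof of Proposition 1.** (i) The $S_{ij}$ are IID standard normal. Set $P_{\gamma j}$ to zero in every column where $W_j^2>2\Lambda$ or (10) fails. With probability tending to one, no column is changed. The modified terms are independent. Also,
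$$E\{W_j^{2\gamma}I(W_j^2\le2\Lambda)\}=m_{2\gamma}\Pr(\chi^2_{2\gamma+1}\le2\Lambda)\le\{1/2+o(1)\}m_{2\gamma},$$
while $\omega^2(\gamma)\ge\frac23pm_{2\gamma}$. The modified standardized statistic therefore has variance at most $3/4+o(1)$. By Fatou's lemma, applied to the difference of two independent copies, it cannot converge to $N(0,1)$.

(ii) With probability bounded away from zero, the $U_i$ are all distinct. In that case $X_i^\top X_{i'}=-1$ for $i\ne i'$, and
$$L(2)-p=n^{-1}\sum_{i\ne i'}\epsilon_i\epsilon_{i'}X_i^\top X_{i'}=1-n^{-1}\Big(\sum_i\epsilon_i\Big)^2=O_p(1).$$
Since $\omega(2)=\sqrt{2p}$, every limit of the standardized statistic has an atom at zero.

(iii) With probability bounded away from zero, no $U_i$ is zero. Then $\sum_jX_{ij}=-1$ for all $i$, and $L(1)=-n^{-1/2}\sum_i\epsilon_i=O_p(1)$. Since $\omega(1)=\sqrt p$, every limit again has an atom at zero.

(iv) We have
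$$\sum_jW_j^2-p=\{L(2)-p\}+p\Big(n^{-1}\sum_i\epsilon_i^2-1\Big).$$
The first term has mean zero and variance $O(p)$. The second has exact order $p/\sqrt n$, which is much larger than $\omega(2)=\sqrt{2p}$.

Replacing $\epsilon_i$ by $\epsilon_i-\bar\epsilon$ leaves the arguments for (iii) and (iv) unchanged. ■
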